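# Optimal Cohort Inference under Relative Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2025) extends the sensitivity analysis of Rambachan and Roth (2023) to staggered adoption by restricting each cohort's block bias. Under the Relative Magnitudes restriction, the resulting confidence set is a union over exponentially many polyhedra. I construct a single interval that keeps its coverage guarantee and its invariance to the estimator, and that requires no enumeration. Under a covariance condition that includes AR(1) errors, its worst-case expected length is within a constant factor of the smallest possible. This holds in every design, and simultaneously for every bound on the size of the pre-trends. The union can miss this benchmark by an unbounded factor. For random-walk errors, I also derive the exact finite-sample power envelope at parallel trends and confidence bounds that attain it. The construction extends to discrete covariates.

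## 1. Introduction

A difference-in-differences estimate is only as credible as its parallel trends (PT) assumption. Rambachan and Roth (2023) (hereafter RR) weaken that assumption by letting the violations seen before treatment limit those that may occur afterward. The treatment effect is then partially identified, and a confidence set must cover each value that the restriction allows.

Liu (2025) carries this analysis to staggered adoption. The restriction is imposed on *block biases*, which compare each cohort with the units still untreated at its adoption date. An invertible map links block biases to estimation biases. The main result is a valid confidence set that is the same for the imputation estimator of Borusyak et al. (2024) and the not-yet-treated estimator of Callaway and Sant'Anna (2021).

That result covers two restrictions. The Second Differences restriction is convex and symmetric, so the optimality theory of Armstrong and Kolesár (2018) applies to it. The Relative Magnitudes (RM) restriction is not convex. Liu handles it by taking a union of confidence sets, one for each choice of a benchmark date and sign in every cohort. The union has exponentially many components and comes with no guarantee on its length. RM with covariates is left open.

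I strengthen the RM result in three ways.

First, I give an explicit interval that is valid for every covariance matrix and is the same for both estimators (Proposition 2). With $T$ periods, it is the shortest of $O(\log T)$ directly computed intervals.

Second, I determine the optimal expected length up to constants and show that this interval attains it (Proposition 3, the main result). The result allows arbitrary adoption dates, cohort sizes and targets. It holds simultaneously over all bounds on the pre-trends, which the researcher need not specify. The union is not optimal (Proposition 4). With $G$ equal cohorts adopting in consecutive periods, it is too long under PT by a factor of order at least $\sqrt{\log G}$. The factor is at least of order $G^{1/4}$ if the benchmark uses a fixed number of pre-treatment periods, and at least of order $S^{1/4}$ if RM is imposed within $S$ covariate strata.

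Third, for random-walk errors I find the most powerful valid test against a PT alternative exactly, in every finite design (Proposition 5). The least favorable distribution gives each cohort one pre-treatment violation, of fixed size and with a random date and sign.

These results have limits. Like Liu's finite-sample guarantees, the length results are stated in the Gaussian model with known covariance. For an estimated covariance I prove asymptotic coverage in a fixed design. The numerical constants in the general interval are large, so its gain in length is a gain in order and need not appear with few cohorts. Proposition 5 loses no constants, but it uses a specific covariance.

The closest work on inference, besides Liu and RR, is Bei (2023), who improves conditional inference for a finite union of bounds. My approach instead uses the additive structure across cohorts. Fenaroli (2026) studies identification under cohort-level RM with anticipation, and Arora (2026) applies RM to covariate-averaged trends. Hounyo (2026) notes that power bounds for convex restrictions need not be attainable for unions and solves a two-point example.

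The tools come from nonparametric statistics. Hermite estimators and moment-matching priors are used by Lepski et al. (1999) and Cai and Low (2011). The fourth-root rate for equal cohorts with one benchmark period is the classical $\ell_1$ detection rate; see Ingster and Suslina (2003), and Kania et al. (2025) for tolerant versions. Sign-symmetric least favorable priors are also classical in signal detection (Burnashev, 1979). My contribution is the adaptive solution for an arbitrary weighted sum of maxima with dependent errors, together with the exact power envelope.

Section 2 describes the two costs of the union. Section 3 derives the identified set. Section 4 constructs the interval and establishes its optimality. Section 5 gives the exact envelope, and Section 6 concludes. Appendix A contains the proofs.

## 2. The health-center application and two costs of the union

Liu's second application is the health-center study of Bailey and Goodman-Bacon (2015). Its nine cohorts have $5,7,8,\dots,14$ pre-treatment changes. Choosing a date and a sign for each cohort gives
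$$2^9\cdot5\cdot7\cdot8\cdots14\approx3.1\times10^{11}$$
polyhedra, and Liu omits RM from this application for that reason. Computation is the first cost.

The second cost is statistical. Under PT the identified set is a point. Each cohort's largest *estimated* pre-treatment change is nevertheless positive, because it is a maximum of absolute errors. The plug-in identified set adds these maxima, so their upward biases do not offset each other. The union contains the plug-in set and inherits its width. Yet the cohorts taken together can show that most of the estimated changes are noise, even when no single cohort can. The interval below uses this information.

## 3. Block bias and the identified set

### 3.1. Setup

Cohort $g\in\{1,\dots,G\}$ has $N_g$ units and is treated from period $t_g$ onward. The never-treated cohort has index $\infty$.

**Assumption 1 (Design).** The panel is balanced, cohort sizes are fixed, $N_\infty>0$, and $3\le t_1<\dots<t_G\le T$. There are no spillovers and no anticipation.

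Let $y_t$ and $y^0_t$ be the vectors of expected observed and untreated cohort means in period $t$. The effects $\tau_t=y_t-y_t^0$ vanish in untreated cells. The target is $\theta=\sum_g\sum_{t\ge t_g}\ell_{gt}\tau_{gt}$ for given weights $\ell$.

Write $N_{>g}=\sum_{k>g}N_k$, including $k=\infty$, and define
$$(\mathbf Hx)_g=x_g-\sum_{k>g}\frac{N_k}{N_{>g}}x_k,\qquad w_g=\frac{N_g}{N_g+N_{>g}},\qquad \frac1{n_g}=\frac1{N_g}+\frac1{N_{>g}}.$$
The block bias of cohort $g$ in period $t$ is $(\mathbf Hy^0_t)_g$, up to a cohort constant that depends on the estimator. For $t\ge2$, its change and the observable counterpart of that change are
$$b_{gt}=\bigl(\mathbf H(y^0_t-y^0_{t-1})\bigr)_g,\qquad d_{gt}=\bigl(\mathbf H(y_t-y_{t-1})\bigr)_g.$$

Let $P_g=\{t_g-K_g,\dots,t_g-1\}$ be a benchmark window, with $1\le K_g\le t_g-2$. The RM restriction is
$$|b_{gt}|\le\bar M\max_{j\in P_g}|b_{gj}|\qquad\text{for all }g\text{ and }t\ge t_g. \tag{1}$$
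Liu's restriction is the case of *full windows*, $K_g=t_g-2$.

### 3.2. The identified set

For $t\ge t_g$ put
$$\xi_{gt}=\sum_{j=t}^T\Bigl(\ell_{gj}+w_g\sum_{k<g}\ell_{kj}\Bigr).$$
Set $\xi_{gt}=0$ for $t<t_g$, and let $a_g=\sum_t|\xi_{gt}|$.

**Proposition 1 (Identified set).** *Under Assumption 1 and (1), the identified set is $\mathcal S(d)=[c(d)-F(d),\,c(d)+F(d)]$, where*
$$c(d)=\xi'd,\qquad F(d)=\bar M\sum_ga_g\max_{t\in P_g}|d_{gt}|.$$

This is a direct consequence of the decomposition in Liu (2025), which builds on Arkhangelsky and Samkov (2024) and Aguilar-Loyo (2025). Appendix A.1 gives a short derivation.

### 3.3. The sampling model

Let $\hat d$ be the sample analogue of $d$. For either estimator, applying the inverse of Liu's bias map to the estimated coefficients and differencing over time gives $\hat d$ (Liu, 2025, Appendices A.2 and A.5). The coefficients can be recovered from $\hat d$ through their normalization. The following is therefore Liu's Gaussian model in different coordinates.

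**Assumption 2 (Sampling).** $\hat d\sim N(d,\Sigma)$, where $\Sigma$ is known and $d\in\mathbb R^{G(T-1)}$.

Fix $\alpha\in(0,1/2]$. A possibly randomized confidence set $\mathcal I'$ is *valid* if $\mathbb P_d(\theta\in\mathcal I')\ge1-\alpha$ for every $d$ and every $\theta\in\mathcal S(d)$. Its length $|\mathcal I'|$ is its Lebesgue measure.

Choose scales $\sigma_g>0$ such that
$$\Sigma\preceq\operatorname{diag}(\sigma_g^2)\otimes I_{T-1}. \tag{2}$$
This places no restriction on $\Sigma$. The default is $\sigma_g=\omega/\sqrt{n_g}$ with the smallest admissible $\omega$, which takes one eigenvalue calculation.

The lower bounds, and only they, use a reverse inequality. Let $\mathbf D$ be the $(T-1)\times T$ first-difference matrix.

**Assumption 3 (Nondegenerate noise).** $\Sigma\succeq\gamma^2\operatorname{diag}(\sigma_g^2)\otimes\mathbf{DD}'$ for some $\gamma\in(0,1]$.

For example, suppose that units are independent and that their errors, apart from unit effects, follow a common AR(1) process with coefficient $\phi\in[0,1]$, stationary if $\phi<1$. Then Assumption 3 holds with the default scales and $\gamma=1/2$, whatever the design and $\phi$. If $\phi=1$, (2) holds with equality. Appendix A.1 verifies both statements.

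For $t\in P_g$, define
$$Z_{gt}=\hat d_{gt}/\sigma_g,\qquad \mu_{gt}=d_{gt}/\sigma_g,\qquad v_{gt}=\operatorname{Var}(Z_{gt})\le1.$$
With $h_g=\bar Ma_g\sigma_g$, the half-width is $F(d)=\sum_gh_g\|\mu_g\|_\infty$. Cohorts with $h_g=0$ are omitted from all sums and products involving $h$ or $Z$, and I assume that at least one cohort remains. Finally, let
$$\hat c=\xi'\hat d,\qquad s^2=\xi'\Sigma\xi,\qquad U=\sum_gh_g\sqrt{2\log(2K_g)}.$$

## 4. Cohort inference without the union

### 4.1. The confidence interval

The main task is to bound $F$ from above. For any threshold $\rho>0$ and even $m\ge2$,
$$\|\mu_g\|_\infty\le\rho+\rho\sum_{t\in P_g}(\mu_{gt}/\rho)^m.$$
The right side has an unbiased estimator, so its estimation errors can offset each other across cohorts. That estimator uses the Hermite polynomials
$$\mathrm{He}_0=1,\qquad \mathrm{He}_1=z,\qquad \mathrm{He}_{m+1}(z;v)=z\,\mathrm{He}_m(z;v)-mv\,\mathrm{He}_{m-1}(z;v),$$
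which satisfy $\mathbb E\,\mathrm{He}_m(Z_{gt};v_{gt})=\mu_{gt}^m$. A higher degree tolerates larger pre-trends but has more variance.

To choose the degrees and thresholds, let $\mathcal M_g=\{2,4,\dots,2\lceil\log(2K_g)\rceil\}$. For $\epsilon\ge0$, let $r(\epsilon)$ solve
$$r=\sum_gh_g\rho_g,\qquad \rho_g=\min_{m\in\mathcal M_g}\max\Bigl\{\epsilon K_g^{1/m},\ \bigl(m^mK_gh_g/r\bigr)^{1/(2m-1)}\Bigr\}. \tag{3}$$
Each $\rho_g$ is continuous and nonincreasing in $r$ and diverges as $r\downarrow0$. Hence $r(\epsilon)$ exists and is unique. It is continuous and nondecreasing in $\epsilon$, and $r(\epsilon)\ge\epsilon\sum_gh_g$. With $\rho_g$ and a minimizing degree $m_g$ evaluated at this solution, define
$$X(\epsilon)=\sum_g\frac{h_g\rho_g}{(5\rho_g)^{m_g}}\sum_{t\in P_g}\mathrm{He}_{m_g}(Z_{gt};v_{gt}).$$

Let $r_k=2^kr(0)$, and let $\epsilon_k$ be the smallest solution of $r(\epsilon)=r_k$. Let $k^*$ be the first $k\ge0$ with $r_k\ge U$. Put
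$$\hat F_k=30\max\{X(\epsilon_k),0\}+70\,\alpha^{-1/2}r_k,\qquad z_\alpha=\Phi^{-1}(1-\alpha/4).$$
The proposed interval is
$$\mathcal I=\hat c\ \pm\ \Bigl(z_\alpha s+\min\bigl\{F(\hat d)+z_\alpha\|h\|_2,\ \hat F_0,\dots,\hat F_{k^*}\bigr\}\Bigr). \tag{4}$$

Appendix A.2 shows that $k^*=O(\log T)$. The tuning constants solve monotone scalar equations. Given these constants, each $\hat F_k$ takes $O(GT\log T)$ arithmetic operations.

### 4.2. Coverage and estimator equivalence

**Proposition 2 (Coverage).** *Let Assumption 1 hold.*

*(a) Under Assumption 2, $\mathbb P_d\{\mathcal S(d)\subseteq\mathcal I\}\ge1-\alpha$ for every $d$.*

*(b) Fix the periods, adoption dates, windows, cohort shares, $\ell$ and $\bar M$, and let the number of units $N$ grow. Suppose that $\sqrt N(\hat d-d)\to_dN(0,\Sigma^*)$ and $N\hat\Sigma\to_p\Sigma^*$, where $\Sigma^*$ is positive definite and $d$ may vary arbitrarily with $N$. Then the interval computed from $\hat\Sigma$ with the default scales satisfies $\liminf\mathbb P\{\mathcal S(d)\subseteq\mathcal I\}\ge1-\alpha$.*

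The interval covers the whole identified set, which is more than validity requires. It uses the data only through $\hat d$ and its covariance. Under a common covariance rule it is therefore the same for the imputation and not-yet-treated estimators, so Liu's equivalence result is preserved.

### 4.3. Optimal length

Let
$$\mathcal B(\epsilon)=\{d:\ |d_{gt}|\le\epsilon\sigma_g\text{ for all }g\text{ and }t<t_g\}.$$
Under RM, $\mathcal B(0)$ corresponds to PT. These sets serve only to evaluate length; coverage is always required at every $d$. Define
$$\lambda_g(p,\epsilon)=\min_{m\in\mathcal M_g}\max\bigl\{\epsilon K_g^{1/m},\ \sqrt m\,(K_gp)^{1/(2m)}\bigr\}$$
and
$$R(\epsilon)=\max\Bigl\{\sum_gh_g\lambda_g(p_g,\epsilon):\ p_g\ge0,\ \sum_gp_g=1\Bigr\}.$$
Up to a constant, $\lambda_g$ is the size of a violation that cohort $g$ can conceal while contributing a share $p_g$ of the total statistical evidence.

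**Proposition 3 (Optimal length).** *Let Assumptions 1 and 2 hold. There are a constant $C_\alpha$ depending only on $\alpha$ and an absolute constant $C_0$ with the following properties.*

*(a) For every $\epsilon\ge0$,*
$$\sup_{d\in\mathcal B(\epsilon)}\mathbb E_d|\mathcal I|\le C_\alpha\{s+R(\epsilon)\}.$$

*(b) Under Assumption 3, for every $\epsilon\ge0$ and every valid $\mathcal I'$,*
$$\sup_{d\in\mathcal B(\epsilon)}\mathbb E_d|\mathcal I'|\ge\frac\gamma{C_0}\{s+R(\epsilon)\}.$$

*(c) The excess length satisfies $\sup_d\{\mathbb E_d|\mathcal I|-|\mathcal S(d)|\}\le C_\alpha(s+U)$. Under Assumption 3 and with full windows, every valid $\mathcal I'$ satisfies*
$$\sup_d\{\mathbb E_d|\mathcal I'|-|\mathcal S(d)|\}\ge\frac\gamma{C_0}(s+U).$$

The constants do not depend on the design, the target, $\bar M$ or $\epsilon$. Parts (a) and (b) show that one interval is optimal in order on every $\mathcal B(\epsilon)$. Part (c) shows that, under Liu's restriction, it is also optimal in order for worst-case excess length.

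### 4.4. Discrete covariates

Suppose a baseline covariate defines $S$ strata, each containing never-treated units. Condition on the cohort counts in each stratum and impose (1) within strata. Let the target be a weighted sum of stratum-cohort-period effects.

The restriction is a product across strata. Proposition 1 therefore applies to each stratum, and the centers and half-widths add. The other proofs treat $g$ only as a label for a block of coordinates, with one exception: the lower bound in Proposition 3(c) uses distinct window lengths. All the remaining results hold with $g$ indexing stratum-cohort pairs. This settles the RM extension left open in Liu (2025, Appendix D) in the case of discrete covariates.

### 4.5. Comparison with the union

Liu's set inverts the conditional or hybrid test of Andrews et al. (2023) on each polyhedron. As in RR, I take the conditional critical value to be truncated at zero, so that neither test rejects when all sample inequalities hold.

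Consider the polyhedron that selects the date and sign of each cohort's largest estimated change. For every $\theta\in\mathcal S(\hat d)$, some effect vector with target $\theta$ satisfies all of that polyhedron's sample inequalities. The union therefore contains $\mathcal S(\hat d)$.

**Proposition 4 (Sets containing the plug-in set).** *Let Assumptions 1 and 2 hold, and suppose that $\mathcal I'\supseteq\mathcal S(\hat d)$.*

*(a) In every sample, $|\mathcal I|\le|\mathcal I'|+2z_\alpha(s+\|h\|_2)$.*

*(b) Under Assumption 3, $\mathbb E_d|\mathcal I'|\ge\gamma U/C_0$ for every $d$.*

To compare orders, let $B$ be the number of treated cohorts or stratum-cohort pairs. Give each of them $n$ units, and give each never-treated group at least $n$ units. Let $\bar M=1$, let the errors be AR(1) as in Section 3.3 with unit innovation variance, and let the target be the average effect in the adoption period.

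**Corollary 1 (Orders of length).** *As $B\to\infty$, the worst-case expected lengths on $\mathcal B(\epsilon)$ have the following orders, in units of $n^{-1/2}$.*

| Design | Pre-trends | $\mathcal I$, and the optimum | Union, at least |
|---|---|---|---|
| Full windows, $t_g=g+2$ | $\epsilon=0$ | $1$ | $\sqrt{\log G}$ |
| Full windows, $t_g=g+2$ | fixed $\epsilon>0$ | $\sqrt{\log G/\log\log G}$ | $\sqrt{\log G}$ |
| Bounded windows | any $\epsilon$ | $\epsilon+G^{-1/4}$ | $1$ |
| Fixed $G$ and $T$, $S$ strata | any $\epsilon$ | $\epsilon+S^{-1/4}$ | $1$ |

The first two rows use exactly Liu's restriction. In the last two rows, with $n$ fixed and PT true, the expected length of $\mathcal I$ tends to zero while that of the union does not. In all four rows, the largest possible loss in Proposition 4(a) is of the smaller order $(nB)^{-1/2}$.

## 5. The exact power envelope under random-walk errors

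Suppose now that (2) holds with equality. Then $Z\sim N(\mu,I)$ is independent of $\hat c$, and $s>0$. For $u=(u_0,u_1,\dots,u_G)$, define
$$L_u(y,z)=e^{u_0y-u_0^2/2}\prod_g\Bigl\{\frac{e^{-u_g^2/2}}{K_g}\sum_{t\in P_g}\cosh(u_gz_{gt})\Bigr\}.$$
This is the likelihood ratio of a mixture that shifts $y$ by $u_0$ and gives cohort $g$ one violation $\pm u_g$, with a uniformly random date and sign.

For $q>0$, let $\mathcal U_q=\{u\ge0:su_0+\sum_gh_gu_g=q\}$ and
$$\beta(q)=\min_{u\in\mathcal U_q,\ \kappa\ge0}\bigl\{\kappa\alpha+\mathbb E(1-\kappa L_u)^+\bigr\}, \tag{5}$$
where the expectation is over standard normal $(y,z)$. Appendix A.6 shows that the minimum is attained and that every minimizer has $\kappa>0$ and $u_0>0$. For such a minimizer, put
$$\psi_q(z)=q+\frac s{u_0}\log\{\kappa L_u(0,z)\}.$$

**Proposition 5 (Exact envelope).** *Let Assumptions 1 and 2 hold, with equality in (2), and let $q>0$.*

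*(a) For every $d$, $\mathbb P_d\{\hat c+\psi_q(Z)\ge c(d)+F(d)\}\ge1-\alpha$.*

*(b) For every $d\in\mathcal B(0)$ and every valid $\mathcal I'$,*
$$\mathbb P_d\{c(d)+q\notin\mathcal I'\}\le\beta(q).$$
*The valid set $(-\infty,\hat c+\psi_q(Z)]$ attains equality at every such $d$.*

*(c) At any given $d\in\mathcal B(0)$, the smallest expected length of a valid set is $2\int_0^\infty\{1-\beta(q)\}\,dq$.*

The null hypothesis has exponentially many components, but its least favorable distribution is described by $G+1$ numbers. The optimal bound replaces each cohort's maximum by a log-sum of hyperbolic cosines. By symmetry, $\hat c-\psi_q(Z)$ is the optimal lower bound.

For any other $\Sigma$, adding independent Gaussian noise to $\hat d$ produces equality in (2). The bounds computed from the noisier vector remain valid, although exact optimality is no longer guaranteed.

## 6. Conclusion

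Cohort inference under RM does not require a union over polyhedra. A single interval retains the coverage and estimator equivalence of Liu (2025) and attains the optimal order of expected length at every scale of pre-trends. With random-walk errors, the best attainable performance under PT can be described exactly. Two questions remain open here: exact constants for general serial correlation, and optimal length when the covariance must be estimated from many small cohorts.

## Appendix A. Proofs and derivations

I use four standard facts.

1. *Gaussian Poincaré inequality.* If $Z$ is Gaussian with covariance $\preceq I$, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ for locally Lipschitz $f$ of polynomial growth.
2. *Hermite polynomials.* $\mathrm{He}_m(\cdot;v)$ is monic and has derivative $m\,\mathrm{He}_{m-1}(\cdot;v)$. Its zeros are real, symmetric about zero, and at most $2\sqrt{mv}$ in absolute value. For $Z\sim N(\mu,v)$ with $v\le1$,
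$$\mathbb E\,\mathrm{He}_m(Z;v)^2=\sum_{i=0}^m\binom mi^2i!\,v^i\mu^{2(m-i)}\le(\mu^2+m)^m. \tag{A.1}$$
3. *Pratt (1961).* $\mathbb E|\mathcal I'|=\int\mathbb P(\theta\in\mathcal I')\,d\theta$.
4. *Prékopa (1973).* If $A$ is convex and $\zeta$ is standard normal, then $x\mapsto\mathbb P(x+\zeta\in A)$ is log-concave.

### A.1. Proof of Proposition 1 and the AR(1) example

Let $\bar x_{>g}$ be the size-weighted mean of $x_k$ over $k>g$. Then $\bar x_{>k-1}-\bar x_{>k}=w_k(\mathbf Hx)_k$. Summing over $k$ gives
$$x_g-x_\infty=(\mathbf Hx)_g+\sum_{g<k\le G}w_k(\mathbf Hx)_k. \tag{A.2}$$
Before $t_g$, neither cohort $g$ nor any later cohort is treated. Hence $b_{gt}=d_{gt}$ for $t<t_g$, and
$$(\mathbf H\tau_t)_g=\sum_{t_g\le j\le t}(d_{gj}-b_{gj}). \tag{A.3}$$
Conversely, take any $b$ that agrees with $d$ before adoption. Equations (A.2) and (A.3), with $\tau_{\infty t}=0$, define effects that vanish in untreated cells and generate $b$.

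Substitution gives $\theta=\sum_{g,t}\xi_{gt}(d_{gt}-b_{gt})$. By (1), the post-treatment $b_{gt}$ range independently over the intervals $\pm\bar M\max_{j\in P_g}|d_{gj}|$. The range of $\theta$ is therefore $\mathcal S(d)$. ∎

For the example, let $\mathbf N=\operatorname{diag}(N_1,\dots,N_G,N_\infty)$. If $g<k$, row $g$ of $\mathbf{HN}^{-1}$ is constant on the support of row $k$ of $\mathbf H$, and the latter row sums to zero. Thus $\mathbf{HN}^{-1}\mathbf H'=\operatorname{diag}(1/n_g)$. It follows that $\Sigma=\operatorname{diag}(1/n_g)\otimes\Omega$, where $\Omega$ is the covariance of a unit's differenced errors.

Normalize the innovation variance to one, and let $x=2-2\cos\vartheta\in[0,4]$ at frequency $\vartheta$. The Toeplitz matrices $\mathbf{DD}'$ and $\Omega$ have symbols $x$ and $x/\{(1-\phi)^2+\phi x\}$. The second symbol lies between $x/(1+\phi)^2$ and $4/(1+\phi)^2$. Hence $\omega^2\le4/(1+\phi)^2$ and $\Omega\succeq(\omega^2/4)\mathbf{DD}'$. The diagonal of $\Omega$ equals $2/(1+\phi)$, so $1\le\omega\le2$. At $\phi=1$, $\Omega=I$.

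### A.2. Two lemmas

**Lemma A.1 (Tuning constants).** *At the solution of (3),*
$$K_g\epsilon^{m_g}\le\rho_g^{m_g},\qquad \sum_gh_g^2\rho_g^2\,\frac{K_gm_g^{m_g}}{\rho_g^{2m_g}}\le r^2. \tag{A.4}$$
*With $p_g=h_g\rho_g/r$, we have $\rho_g=\lambda_g(p_g,\epsilon)$. Moreover, $r(\epsilon)\le R(\epsilon)\le2r(\epsilon)$ and $k^*=O(\log T)$.*

*Proof.* The first inequality follows from (3). So does $m_g^{m_g}K_gh_g\le r\rho_g^{2m_g-1}$, which bounds the $g$th summand in (A.4) by $rh_g\rho_g$.

For each $m$, let $A_m=(m^mK_gh_g/r)^{1/(2m-1)}$. Then
$$\bigl\{\sqrt m\,(K_gp_g)^{1/(2m)}\bigr\}^{2m}=A_m^{2m-1}\rho_g,$$
so the term in braces lies on the same side of $\rho_g$ as $A_m$. The maximum in the definition of $\lambda_g(p_g,\epsilon)$ is therefore at least $\rho_g$ for every $m\in\mathcal M_g$, and it equals $\rho_g$ at $m_g$. Thus $\rho_g=\lambda_g(p_g,\epsilon)$, and $r\le R$.

For $p>0$ and $p'\ge0$, the definition of $\lambda_g$ gives
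$$\lambda_g(p',\epsilon)\le(1+p'/p)\,\lambda_g(p,\epsilon). \tag{A.5}$$
Every probability vector $p'$ therefore satisfies $\sum_gh_g\lambda_g(p'_g,\epsilon)\le\sum_gr(p_g+p_g')=2r$.

Finally, $r<h_g$ would imply $\rho_g>1$ and then $r\ge h_g\rho_g>h_g$. Hence $r(0)\ge\max_gh_g$, and $U/r(0)\le G\sqrt{2\log(2T)}$. Since $G\le T$, the bound on $k^*$ follows. With strata, the same argument gives $k^*=O(\log(ST))$. ∎

The variance of a Hermite polynomial grows quickly with $|\mu|$. Coverage depends only on the lower tail, which the next lemma controls uniformly in $\mu$.

**Lemma A.2 (A minorant with bounded variance).** *Let $m\ge2$ be even, and let $Z\sim N(\mu,v)$ with $v\le1$. There is a locally Lipschitz function $f\le\mathrm{He}_m(\cdot;v)$ of polynomial growth, depending on $\mu$, such that*
$$\mathbb Ef(Z)\ge(\mu/3)^m,\qquad\mathbb Ef'(Z)^2\le(25m)^m.$$

*Proof.* If $\mu^2\le16m$, take $f=\mathrm{He}_m$. Its mean is $\mu^m$, and (A.1) gives $\mathbb Ef'(Z)^2\le m^2(17m)^{m-1}\le(25m)^m$.

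If $\mu^2>16m$, take $f=\min\{\mathrm{He}_m,(\mu/2)^m\}$. Write $\mathrm{He}_m(z;v)=\prod_{i=1}^{m/2}(z^2-x_i^2)$, where $x_i^2<\mu^2/4$. Then $f\ge-(\mu/2)^m$ everywhere, and $f=(\mu/2)^m$ when $z^2\ge\mu^2/2$. When $z^2<\mu^2/2$, the corresponding factorization of $\mathrm{He}_{m-1}$ gives $f'(z)^2\le m^2(\mu^2/2)^{m-1}$ almost everywhere. Since $\mu^2>32$,
$$\mathbb P(Z^2<\mu^2/2)\le e^{-(1-2^{-1/2})^2\mu^2/2}\le e^{-\mu^2/24}<5/18.$$
Consequently $\mathbb Ef(Z)\ge\frac49(\mu/2)^m\ge(\mu/3)^m$. Also,
$$\mathbb Ef'(Z)^2\le m^2(\mu^2/2)^{m-1}e^{-\mu^2/24}\le m^2(12m/e)^{m-1}\le(25m)^m.\qquad∎$$

### A.3. Proof of Proposition 2

(a) Write $F=F(d)$. The event $|\hat c-c(d)|>z_\alpha s$ has probability at most $\alpha/2$.

In each cohort, select a date and sign attaining $\|\mu_g\|_\infty$. Then $F(\hat d)$ is at least the $h$-weighted sum of the selected signed coordinates of $Z$. This sum is normal with mean $F$ and, by (2), variance at most $\|h\|_2^2$. Hence $F(\hat d)+z_\alpha\|h\|_2<F$ has probability at most $\alpha/4$.

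It remains to show that
$$\mathbb P_d\bigl(\min_k\hat F_k\le F\bigr)\le\alpha/4. \tag{A.6}$$
Replace each Hermite polynomial in $X(\epsilon_k)$ by its minorant from Lemma A.2. This gives a variable $\tilde X_k\le X(\epsilon_k)$. The Poincaré inequality and (A.4) yield $\operatorname{Var}\tilde X_k\le r_k^2$. Because $x^m\ge x-1$ for $x\ge0$,
$$\mathbb E\tilde X_k\ge\sum_gh_g\rho_g\Bigl(\frac{\|\mu_g\|_\infty}{15\rho_g}\Bigr)^{m_g}\ge\frac F{15}-r_k.$$

The event $\hat F_k\le F$ is impossible unless $r_k\le F\sqrt\alpha/70$. When it occurs, $\tilde X_k\le F/30-r_k$. By Chebyshev's inequality its probability is at most $900r_k^2/F^2$. The $r_k$ double at each step, so these probabilities sum to at most $900\cdot\frac43\cdot\alpha/4900<\alpha/4$. Outside the three events, $\mathcal I$ contains $\mathcal S(d)$.

(b) Define population scales from $\Sigma^*/N$. The estimated scales differ from them by a common factor that tends to one in probability. Multiplying every $h_g$ by a common factor multiplies $r(\epsilon)$ and $U$ by that factor, and leaves $\rho_g$, $m_g$, $\epsilon_k$ and $k^*$ unchanged. With a fixed rule for ties, these tuning constants are therefore nonrandom and do not depend on $N$.

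Every subsequence has a further subsequence along which the selected dates and signs are constant, and along which either $\mu$ converges or $\|\mu\|\to\infty$. The first two bounds in part (a) hold in the limit by Slutsky's lemma.

If $\mu$ converges, the vector $\sqrt N(\hat F_k-F)_{k\le k^*}$ converges in distribution to its counterpart in the Gaussian model. The event in (A.6) is closed, so its upper limiting probability is at most $\alpha/4$.

If $\|\mu\|\to\infty$, use the bound $\mathrm{He}_m(z;v)\ge z^2-C_m$, which holds for even $m\ge2$ and $v\in[0,1]$ with a finite constant $C_m$. Each $\sqrt N\hat F_k$ then grows at least quadratically in $\|\mu\|$, in probability, while $\sqrt NF$ grows linearly. The probability in (A.6) tends to zero. ∎

### A.4. Proof of Proposition 3

**Upper bounds.** The Gaussian maximal inequality gives $\mathbb EF(\hat d)\le F(d)+U$. Also, $\|h\|_2\le U$. Therefore
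$$\mathbb E_d|\mathcal I|\le2F(d)+2z_\alpha s+2(1+z_\alpha)U, \tag{A.7}$$
which is the upper bound in (c).

Let $d\in\mathcal B(\epsilon)$. If $\epsilon>\epsilon_{k^*}$, then $U\le r(\epsilon)$ and $F(d)\le\epsilon\sum_gh_g\le r(\epsilon)$. In this case (A.7) and Lemma A.1 prove (a).

Otherwise, take the first $k$ with $\epsilon_k\ge\epsilon$. Then $r_k\le2r(\epsilon)$, and (A.4) gives $0\le\mathbb EX(\epsilon_k)\le r_k/25$. By (A.1),
$$\mathbb E\,\mathrm{He}_m'(Z_{gt};v_{gt})^2\le m^2(\epsilon_k^2+m)^{m-1}\le4^m(\epsilon_k^{2m}+m^m).$$
The Poincaré inequality and (A.4) now imply
$$\operatorname{Var}X(\epsilon_k)\le(4/25)^2\Bigl(\sum_gh_g^2\rho_g^2+r_k^2\Bigr)\le2(4/25)^2r_k^2.$$
Thus $\mathbb E\max\{X(\epsilon_k),0\}\le r_k/3$ and $\mathbb E\hat F_k\le(10+70\alpha^{-1/2})r_k$. Since $r_k\le2R(\epsilon)$, part (a) follows.

**Lower bounds.** Both rest on the following lemma.

**Lemma A.3 (Concealed violations).** *Let Assumptions 1 to 3 hold, and let $\mathcal J$ be a set of cohorts. For $g\in\mathcal J$, let $p_g>0$, $\epsilon_g\ge0$ and $\rho_g>0$ satisfy*
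$$\sum_{g\in\mathcal J}p_g\le1,\qquad640\,\epsilon_g\le\rho_g\le\lambda_g(p_g,\epsilon_g).$$
*Put $\epsilon_g=0$ outside $\mathcal J$. For every valid $\mathcal I'$, there is a $d$ with $|d_{gt}|\le\epsilon_g\sigma_g$ for all $g,t$ such that*
$$\mathbb E_d|\mathcal I'|-2F(d)\ge\frac\gamma{1600}\sum_{g\in\mathcal J}h_g\rho_g.$$

*Proof.* Steps 1 and 2 concern one cohort, whose index I suppress.

*Step 1: two priors with matching moments.* Let $m\ge2$ be the smallest even integer with $\epsilon K^{1/m}<\rho$. The largest element $\bar m$ of $\mathcal M$ satisfies $K^{1/\bar m}\le\sqrt e$, so $m\le\bar m$. For every even $k\ge m$,
$$K\epsilon^k\le\rho^k,\qquad\rho^{2k}\le k^kKp. \tag{A.8}$$
The first inequality follows from the choice of $m$. For $k\le\bar m$, the second follows from $\epsilon K^{1/k}<\rho\le\lambda(p,\epsilon)$. It extends to $k>\bar m$ because $\sqrt k(Kp)^{1/(2k)}$ is increasing for $k\ge\log(Kp)$.

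Put $u=\rho/20$, $\eta=\epsilon/10\le u/2$, and $j=m/2-1$. There are points $x_0,\dots,x_j\in[0,\eta]$ and weights $l_i$ such that $\sum_i|l_i|\le K$ and
$$P(u^2)=\sum_il_iP(x_i^2)\qquad\text{for all polynomials }P\text{ of degree at most }j.$$
For $j=0$, take $x_0=0$ and $l_0=1$. For $j\ge1$, we have $\epsilon>0$. Take $x_i^2=\eta^2\{1+\cos(i\pi/j)\}/2$, with the Lagrange weights at $u^2$. These weights have signs $(-1)^i$. Applying the interpolation identity to the rescaled Chebyshev polynomial $\mathsf T_j$ gives
$$\sum_i|l_i|=\mathsf T_j(2u^2/\eta^2-1)\le(2u/\eta)^{2j}=(\rho/\epsilon)^{m-2}\le K.$$
Here I used $\mathsf T_j(x)\le(2x)^j$ for $x\ge1$ and the minimality of $m$.

Let $\nu_x=(\delta_x+\delta_{-x})/2$. The signed measure $K^{-1}(\nu_u-\sum_il_i\nu_{x_i})$ annihilates all polynomials of degree below $m$. Its positive and negative parts have equal mass, which is at most one. Add the same multiple of $\delta_0$ to each to obtain symmetric probability measures $\pi_1$ and $\pi_0$.

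The measure $\pi_0$ is supported on $[-\eta,\eta]$. The measure $\pi_1$ puts mass $1/K$ on $\{\pm u\}$ and the rest on $[-\eta,\eta]$. Their $k$th moments agree unless $k$ is even and at least $m$. In that case, by (A.8), they differ by at most $u^k/K+\eta^k\le(3u)^k/K$.

*Step 2: the Gaussian mixtures are close.* Let $\varphi$ be the standard normal density. Symmetry gives $\pi_0*\varphi\ge e^{-u^2/2}\varphi$. Expanding $(\pi_1*\varphi-\pi_0*\varphi)/\varphi$ in Hermite polynomials and using orthogonality,
$$\chi^2(\pi_1*\varphi\,\|\,\pi_0*\varphi)\le\frac{e^{u^2/2}}{K^2}\sum_{\substack{k\ge m\\k\text{ even}}}\frac{(9u^2)^k}{k!}\le\frac2{K^2}\sum_{\substack{k\ge m\\k\text{ even}}}\frac{(10u^2)^k}{k!}.$$
The second inequality uses $e^{u^2/2}\le2\cosh(u^2)$ and the binomial theorem. By (A.8) and $k!\ge(k/e)^k$, the last summand is at most $(e/40)^kKp$. Hence $K\chi^2\le p/100$.

*Step 3: embedding in the panel.* For $i\in\{0,1\}$, define a prior $\Pi_i$ on $d$ as follows. For each $g\in\mathcal J$, draw the entries of $x_g\in\mathbb R^T$ at the $K_g$ dates $\{t-1:t\in P_g\}$ independently from that cohort's $\pi_i$. Draws are independent across cohorts. Set all other entries to zero, and let $d_g=\gamma\sigma_g\mathbf Dx_g$. The post-treatment entries of $d$ vanish, so $c(d)=0$.

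By Assumption 3, $\hat d$ has the law of $(\gamma\sigma_g\mathbf D(x_g+\zeta_g))_g+\zeta'$. Here the $\zeta_g$ are independent standard normal vectors, and $\zeta'$ is an independent Gaussian vector whose law does not depend on $x$. By Step 2 and data processing, the Kullback–Leibler divergence between the two marginal laws of $\hat d$ is at most $\sum_gp_g/100\le1/100$. By Pinsker's inequality, their total variation distance is below $1/8$.

*Step 4: the identified sets differ.* Let $V=\gamma\sum_{g\in\mathcal J}h_gu_g$. Under $\Pi_0$, we have $|d_{gt}|\le2\gamma\eta_g\sigma_g\le\epsilon_g\sigma_g$ and $F(d)\le V/160$.

Under $\Pi_1$, let $I_g$ indicate that some entry of $x_g$ equals $\pm u_g$. Then $\mathbb EI_g\ge1-1/e>3/5$. The entry following the last such entry is at most $\eta_g$ in absolute value, so $\|\mu_g\|_\infty\ge\gamma u_gI_g/2$. The variable $W=\gamma\sum_{g\in\mathcal J}h_gu_gI_g/V$ lies in $[0,1]$ and has mean above $3/5$. Thus $\mathbb P(W\ge1/5)\ge1/2$, and on this event $F(d)\ge V/10$.

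By validity, each $\theta\in[-V/10,V/10]$ is covered with probability at least $1/4$ under $\Pi_1$. By Step 3, it is covered with probability at least $1/8$ under $\Pi_0$. Pratt's identity gives an expected length of at least $V/40$ under $\Pi_0$. Some $d$ in the finite support of $\Pi_0$ therefore has $\mathbb E_d|\mathcal I'|-2F(d)\ge V/80$, which is the claim. ∎

I next show that every valid set has expected length at least $s/4$ at $d=0$. Suppose $s>0$, and let $d^\delta=\delta\Sigma\xi/s$. Then $\delta s=c(d^\delta)\in\mathcal S(d^\delta)$, and the laws at $d^\delta$ and $0$ are within $|\delta|/2$ in total variation. For $|\delta|\le1/2$, the value $\delta s$ is thus covered at $d=0$ with probability at least $1/4$. Pratt's identity gives the bound. Since $F(0)=0$, it applies to both length and excess length.

For (b), take $\rho_g$ and $p_g$ from Lemma A.1, and let $\mathcal J=\{g:\rho_g\ge640\epsilon\}$. If $\sum_{g\in\mathcal J}h_g\rho_g\ge r(\epsilon)/2$, Lemma A.3 with $\epsilon_g=\epsilon$ gives the lower bound $\gamma r(\epsilon)/3200$. Otherwise $640\epsilon\sum_gh_g\ge r(\epsilon)/2$. At the point with $d_{gt}=\epsilon\sigma_g$ for all $g,t$, validity then gives
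$$\mathbb E_d|\mathcal I'|\ge2(1-\alpha)F(d)\ge r(\epsilon)/1280.$$
Combining these bounds with $s/4$ and $R\le2r$ proves (b).

For (c), full windows have distinct lengths, so the numbers $p_g=1/(2K_g^2)$ sum to less than one. Put $\rho_g=\sqrt{\log(2K_g)}/100$ and $\epsilon_g=\rho_g/640$. If $K_g^{1/m}\ge640$, then $\epsilon_gK_g^{1/m}\ge\rho_g$. Otherwise $(2K_g)^{1/m}<e^7$, and
$$\sqrt m\,(K_gp_g)^{1/(2m)}>e^{-7/2}\sqrt{\log(2K_g)/7}>\rho_g.$$
Hence $\rho_g\le\lambda_g(p_g,\epsilon_g)$. Lemma A.3 gives an excess length of at least an absolute constant times $\gamma U$. Together with the bound $s/4$, this proves (c). ∎

### A.5. Proofs of Proposition 4 and Corollary 1

Part (a) of Proposition 4 follows from (4) and $|\mathcal I'|\ge2F(\hat d)$.

For (b), Assumption 3 represents $Z_g$ as $\gamma(\mathbf D\zeta)_{P_g}$ plus an independent vector, with $\zeta$ standard normal. Convexity of the norm and symmetry of $\zeta$ give $\mathbb E\|Z_g\|_\infty\ge\gamma\,\mathbb E\|(\mathbf D\zeta)_{P_g}\|_\infty$. Taking every other coordinate yields $\lceil K_g/2\rceil$ independent $N(0,2)$ variables. Their expected largest absolute value is at least an absolute constant times $\sqrt{\log(2K_g)}$. Multiply by $h_g$ and sum, enlarging $C_0$ if necessary. ∎

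In the corollary, $a_g=1/B$, $n/2\le n_g\le n$ and $1\le\omega\le2$. Thus $h_g\asymp1/(B\sqrt n)$ and $s\lesssim(nB)^{-1/2}$. By (A.5),
$$\sum_gh_g\lambda_g(1/B,\epsilon)\le R(\epsilon)\le2B\max_gh_g\lambda_g(1/B,\epsilon).$$

With bounded windows, every degree gives a maximum of at least $\max\{\epsilon,B^{-1/4}\}$ in $\lambda_g(1/B,\epsilon)$, and $m=2$ attains this order. This gives the optimal orders in the last two rows.

In the first two rows, $K_g=g$ and $B=G$. At $\epsilon=0$, $\lambda_g(1/G,0)$ is at most $\sqrt2$ for all $g$ and at least $1$ for $g\ge G/2$.

For fixed $\epsilon>0$, let $L=\log G/\log\log G$. Choose the first even degree above $4L$, or $\max\mathcal M_g$ if that is smaller. Then $g^{1/m}\le\max\{\sqrt e,(\log G)^{1/4}\}$, so $\lambda_g\lesssim\sqrt L$. Conversely, let $g\ge G/2$. A degree $m\le L$ gives $\epsilon g^{1/m}\ge\epsilon\log G/\sqrt2$. A degree $m>L$ gives $\sqrt m(g/G)^{1/(2m)}\gtrsim\sqrt L$. Hence $\lambda_g\gtrsim\sqrt L$.

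Propositions 3 and 4(b) complete the table. ∎

### A.6. Proof of Proposition 5

Let $Q_0$ be the standard normal law of $(y,z)$, and let $dQ_u=L_u\,dQ_0$. Write $J(u,\kappa)$ for the objective in (5).

*Step 1: first-order conditions.* The function $J$ is continuous, $J\ge\kappa\alpha$, and $\mathcal U_q$ is compact. A minimizer $(u,\kappa)$ therefore exists. Put $A=\{\kappa L_u<1\}$, and define $f(u')=Q_{u'}(A)$ with $A$ held fixed.

Since $u\ne0$, the function $L_u$ is real analytic and nonconstant, so $\{\kappa L_u=1\}$ is a null set. Dominated convergence gives
$$\partial_\kappa J=\alpha-f(u),\qquad\nabla_uJ=-\kappa\nabla f(u).$$
At $\kappa=0$, the first derivative would be $\alpha-1<0$. Hence $\kappa>0$, and
$$f(u)=\alpha,\qquad\nabla f(u)\cdot(u'-u)\le0\quad\text{for all }u'\in\mathcal U_q. \tag{A.9}$$

*Step 2: the stationary point is a global maximum of $f$.* The function $\log L_u$ is a linear term plus a sum of log-sum-exp functions, so $A$ is convex. The set $A$ is also invariant under sign changes of $z$ and under permutations of dates within cohorts. Every component of the mixture $Q_{u'}$ thus assigns it the same probability.

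Consequently $f(u')=\mathbb P(\iota(u')+\zeta\in A)$, where the linear map $\iota$ places $u_0'$ in the $y$ coordinate and $u_g'$ at the first date of $P_g$. By Prékopa's theorem, $f$ is log-concave. It is also positive and smooth, so (A.9) implies $f\le\alpha$ on $\mathcal U_q$.

*Step 3: $u_0>0$.* Suppose $u_0=0$. Then $A$ does not depend on $y$, and $Q_0(A)=f(q/s,0,\dots,0)\le\alpha$. But $A$ and its complement both have positive probability, and $L_u$ is strictly smaller on $A$ than off it. Since $L_u$ has mean one, $Q_0(A)>Q_u(A)=\alpha$. This is a contradiction.

Now let $u'$ satisfy $u_g'\ge0$ for $g\ge1$ and $su_0'+\sum_gh_gu_g'=q$, with $u_0'$ possibly negative. Because $u_0>0$, an initial part of the segment from $u$ to $u'$ lies in $\mathcal U_q$. The inequality in (A.9) therefore holds in this direction, and log-concavity gives
$$f(u')\le\alpha. \tag{A.10}$$

*Step 4: coverage.* By the definition of $\psi_q$, we have $A=\{(y,z):sy+\psi_q(z)<q\}$. Fix $d$, and put $Y=\{\hat c-c(d)-F(d)+q\}/s$. The bound in (a) fails exactly when $(Y,Z)\in A$.

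The coordinates of $(Y,Z)$ are independent. The function $L_u$ is nondecreasing in each $|z_{gt}|$, and $|Z_{gt}|$ is stochastically increasing in $|\mu_{gt}|$. Setting all but one largest absolute entry of each $\mu_g$ to zero can therefore only raise the probability of $A$. The resulting probability is $f(u')$, with $u_g'=\|\mu_g\|_\infty$ and $u_0'=\{q-F(d)\}/s$. Inequality (A.10) proves (a).

*Step 5: power.* Let $d\in\mathcal B(0)$. Perturb $d$ by adding $u_0\Sigma\xi/s$, which changes only post-treatment entries. Independently in each cohort, also add $\pm\sigma_gu_g$ at one date of $P_g$, with a uniformly random date and sign. Every perturbed mean has $c(d)+q$ as the upper endpoint of its identified set. The mixture has likelihood ratio $L_u(\{\hat c-c(d)\}/s,Z)$ with respect to $\mathbb P_d$.

Let $E=\{c(d)+q\notin\mathcal I'\}$. Validity gives $\mathbb E_d[L_u\mathbf 1_E]\le\alpha$, so
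$$\mathbb P_d(E)\le\kappa\alpha+\mathbb E_d[(1-\kappa L_u)\mathbf 1_E]\le\beta(q).$$
The proposed bound excludes $c(d)+q$ with probability
$$Q_0(A)=\kappa Q_u(A)+\mathbb E(1-\kappa L_u)^+=\beta(q).$$
This proves (b).

*Step 6: length.* Fix $d\in\mathcal B(0)$ and write $c_0=c(d)$. Part (b), its mirror image and Pratt's identity give the lower bound in (c).

To attain it, include $c_0$ in the set. For each $q>0$, include $c_0+q$ when $c_0+q\le\hat c+\psi_q(Z)$, and include $c_0-q$ when $c_0-q\ge\hat c-\psi_q(Z)$. In (5), $\kappa$ may be restricted to $[0,1/\alpha]$, so the measurable maximum theorem supplies a Borel choice of minimizer in $q$. The resulting set is valid by (a). It excludes each of $c_0\pm q$ with probability $\beta(q)$ by (b), and so it has the stated expected length. ∎
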